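\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Compl}{\mathrm{Compl}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[1]{\langle #1\rangle}

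\title{Parallel and Randomized Convex Optimization\\ in Every Normed Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether there is any norm in which parallel queries or randomization improve the convergence rate of large-scale convex optimization with a local oracle. For every infinite-dimensional Banach space and every order of smoothness, we determine the exponent of $1/\eps$ in the complexity of minimization over the unit ball. It depends only on how uniformly convex the space can be made by renorming, and it is the same for deterministic sequential methods as for randomized methods with any number of processors. For every norm on $\RR^d$, we show that nonsmooth minimization with $K$ queries per round takes $\Omega(\min\{\eps^{-2},\sqrt{d/\ln(2dK)}\})$ rounds, with an absolute constant. In any normed space, a parallel randomized bound of $A\eps^{-a}$ rounds for nonsmooth problems implies a sequential deterministic bound of $A^{O(1)}\ln(2K)\,\eps^{-b}$ queries, for each $b>a$. Matching parallel lower bounds were previously known for particular families, chiefly $\ell_p$ and Schatten spaces. They rely on independent random directions, which cannot give the right answer in general. We use blocks of an extremal martingale instead.
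\end{abstract}

\section{Introduction}

The speed of a large-scale optimization method depends on the norm in which the problem is measured. Mirror descent~\cite{NY} and accelerated methods~\cite{NN,dAGJ} can be run in any space that has a uniformly convex regularizer, and their rates are dictated by the degree of its convexity. These methods are sequential: each query is chosen after the previous one has been answered.

Nemirovski~\cite{Nem94} asked how much is gained by making many queries at once. Diakonikolas and Guzm\'an~\cite{DG} showed that in most high-dimensional $\ell_p$ and Schatten setups essentially nothing is gained, even with randomization. Their argument reduces the problem to finding a suitable distribution of subgradients, which they construct in coordinates for each range of $p$. A general norm has no distinguished coordinates, so the following question remained:
\begin{center}
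\emph{Is there any norm in which parallelization improves the rate of large-scale convex optimization?}
\end{center}
The question is already of interest for one processor. Mirror descent is nearly optimal for \emph{online} optimization in every space~\cite{SST}, but the corresponding offline lower bounds~\cite{SS} match it only under additional geometric assumptions.

\subsection{Our Results}

We minimize a convex function over the unit ball of a Banach space $\E$ to accuracy $\eps$, with $K$ queries per round. The order of smoothness is $\kappa\ge0$: the value $\kappa=0$ stands for Lipschitz functions, $\kappa=1$ for Lipschitz gradients, and $\kappa=2$ for Lipschitz Hessians. Let $q(\E)\in[2,\infty]$ be the infimum of those $p$ for which $\E$ has an equivalent norm whose modulus of convexity is of power type $p$. It is finite exactly when $\E$ is superreflexive. For $1<p<\infty$, we have $q(\ell_p)=\max\{2,p\}$.

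\begin{mainthm}
(Informal) The following hold for randomized algorithms with any local oracle.
\begin{itemize}
\itemsep0em
\item If $\E$ is infinite-dimensional and $q=q(\E)$, then for every $\kappa\ge0$ and every $K$, even one that grows arbitrarily fast with $1/\eps$, the optimal number of rounds is
\[
(1/\eps)^{\frac{q}{1+\kappa(1+q)}\pm o(1)}.
\]
A deterministic method attains this bound with $K=1$ (Theorem~\ref{thm:infinite}).
\item If $\E$ has dimension $d$, then nonsmooth minimization takes $\Omega(\min\{\eps^{-2},\sqrt{d/\ln(2dK)}\})$ rounds. The constant does not depend on the norm (Theorem~\ref{thm:finite}).
\item In any dimension, if nonsmooth minimization takes at most $A\eps^{-a}$ rounds, where $A\ge2$, then for each $b>a$ a deterministic sequential method takes at most $A^{O(1)}\ln(2K)\,\eps^{-b}$ queries. The $O(1)$ depends only on $a$ and $b$ (Theorem~\ref{thm:removal}).
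\end{itemize}
\end{mainthm}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Function class & $q=2$ & $2<q<\infty$ & $q=\infty$\\ \hline
Nonsmooth ($\kappa=0$) & $2$ & $q$ & no finite bound for $\eps\le 1/8$\\ \hline
Smooth ($\kappa=1$) & $1/2$ & $q/(q+2)$ & $1$\\ \hline
Any $\kappa>0$ & $2/(1+3\kappa)$ & $q/(1+\kappa(1+q))$ & $1/\kappa$\\ \hline
\end{tabular}
\caption{\small The exponent of $1/\eps$ in an arbitrary infinite-dimensional Banach space with $q(\E)=q$. It does not depend on the number of processors or on the use of randomness.}
\label{tab}
\end{table}

The first statement is summarized in Table~\ref{tab}. It shows that mirror descent has the optimal exponent in every infinite-dimensional Banach space. It also shows that the exponent of the Frank--Wolfe method for smooth problems can be improved if and only if the space is superreflexive.

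The second statement says that, for $\eps\ge(\ln(2dK)/d)^{1/4}$, no norm is easier than the Euclidean one by more than a constant factor. This range is nearly the largest possible, since Euclidean problems can be solved in $O(d^{1/4}/\eps)$ rounds~\cite{DBW}. The bound extends to all convex bodies. One special case is the $\ell_1$ ball, where~\cite{DG} obtained $\Omega(\eps^{-2/3})$.

The third statement covers arbitrary families of norms on $\RR^d$. Any nonsmooth rate that is achieved with $\mathrm{poly}(d)$ processors and polylogarithmic dependence on $d$ is also achieved by one deterministic processor. The dependence on $d$ stays polylogarithmic, and the loss in the exponent is arbitrarily small.

\subsection{Overview of the Techniques}

Following~\cite{Nem94,DG}, we use a maximum of $M$ affine functions whose slopes $z^1,\dots,z^M$ are revealed one per round. The slopes lie in the dual unit ball and need two properties. Some feasible point must have inner product at most $-\theta$ with all of them; we call $\theta$ the margin. At the same time, a point chosen without knowledge of $z^i$ must have inner product only $O(\theta/M)$ with it. In~\cite{DG} the slopes are independent. There are spaces in which independent centered slopes certify only $O(\eps^{-2})$ rounds, although no finite number of rounds suffices (Remark~\ref{rem:james}).

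\paragraph{Main Ideas in the Infinite-Dimensional Setting.}
Let $\rho(n)$ be the largest expected norm of an $n$-step martingale with bounded increments in $\E^*$. It grows roughly like $n^{1-1/q}$. A single increment may take only two values, so it cannot be hidden from parallel queries. We therefore take $n\gg M$, cut an extremal martingale into $M$ blocks, and use the normalized block sums as slopes. A fixed query sees fluctuations of order $\sqrt n$, which are negligible next to $\rho(n)$ when $q>2$.

The difficulty is to obtain the full margin $M^{-1/q}$ for all blocks simultaneously. We show that the norm of \emph{any} such martingale rarely exceeds $\rho(n)$ by much more than $\sqrt n$. Hence the norm of an extremal one is concentrated. Deleting a block leaves a shorter martingale, so if $n$ is a scale at which $\rho$ sets a growth record, the deletion must reduce the norm. The point that norms the whole sum therefore correlates with every block. Smoothing is carried out in $\RR^M$, and needs no assumption on $\E$.

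\paragraph{Main Ideas in the Finite-Dimensional Setting.}
By a theorem of Milman~\cite{Mil}, some quotient of $\E$ contains a nearly Euclidean subspace of dimension at least $d/2$. There may be no well-bounded projection onto this subspace, so we extend each linear piece of a Euclidean instance \emph{nonlinearly}, by infimal convolution. The extension is a Lipschitz function of the slope, so it still concentrates. A version of the wall function of Bubeck et al.~\cite{BJLLS}, defined by an optimization over the dual ball, then extends the bound to about $\sqrt d$ rounds.

\subsection{Related Work}

\noindent\textbf{Lower Bounds for Parallel Convex Optimization.}
After~\cite{Nem94}, tight Euclidean bounds appeared in~\cite{BS,WWSMS}. Their range was extended to about $\sqrt{d/\ln^3d}$ rounds in~\cite{BJLLS}. For $\ell_p$ setups, Contreras, Guzm\'an and Mart\'inez-Rubio~\cite{CGM} extended~\cite{DG} to all orders of smoothness and addressed the smooth case $p<2$. Nie, Shyam and Bullins~\cite{NSB} give further $\ell_p$ bounds. The frameworks of~\cite{DG,CGM} are stated for general norms, but they assume that suitable slopes exist. Our main contribution is to construct hard instances in every space. On the algorithmic side, Chakrabarty et al.~\cite{CGJS} solve $\ell_\infty^d$ problems in $\tilde O(d^{1/3}\eps^{-2/3})$ rounds, whereas sequential methods need $\Omega(d)$ queries. Thus parallelism can reduce the factor $A$ polynomially.

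\smallskip
\noindent\textbf{Optimization and the Geometry of Banach Spaces.}
The links among trees, martingales and uniform convexity are due to James~\cite{James72}, Enflo~\cite{Enflo} and Pisier~\cite{Pis75}. They were applied to online optimization in~\cite{SST}. The offline lower bounds of~\cite{SS} use the fat-shattering dimension, which reflects independent signs and not martingales. Nearly tight smooth lower bounds for $\ell_p$ are proved in~\cite{GN}. Bullins et al.~\cite{BGMM} obtain faster rates when the feasible set and the Lipschitz norm do not match, a setting we do not treat.

\smallskip
\noindent\textbf{Sources of Our Tools.}
Working at an extremal scale is an idea from the Maurey--Pisier theorem~\cite{MP}. Lemma~\ref{lem:tail} uses Marton's entropy argument~\cite{Marton}; related tail bounds appear in~\cite{RS}. Soft maxima were used for high-order lower bounds in~\cite{GKNS,CGM}. For spaces with a uniformly convex regularizer, the exponents in our upper bound are known~\cite{NY,NN,dAGJ,CGM}. We give a short direct proof, which combines level cuts in the manner of~\cite{Lan} with a rank argument in the manner of~\cite{Lit}.

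\subsection{Notation and Preliminaries}

\paragraph{Spaces and Classes of Functions.}
Let $(\E,\|\cdot\|)$ be a real Banach space with closed unit ball $\B$ and dual $(\E^*,\|\cdot\|_*)$. The class $\F^0$ consists of the convex $1$-Lipschitz functions on $\E$. For $\kappa>0$ and $k=\lceil\kappa\rceil$, the class $\F^\kappa$ consists of the convex, $k$ times differentiable functions with
\[
\|D^kf(x)-D^kf(y)\|\le\|x-y\|^{\kappa+1-k}\qquad(x,y\in\E),
\]
where the left side uses the operator norm of $k$-linear forms. We write
\[
\sigma(\kappa,q)=\frac{q}{1+\kappa(1+q)},\qquad \sigma(\kappa,\infty)=\frac1\kappa .
\]

\paragraph{Algorithms and Oracles.}
A point $x\in\B$ is an $\eps$-solution if $f(x)\le f^*+\eps$, where $f^*=\inf_\B f$. In each round, a $K$-parallel algorithm queries $K$ points of $\B$, chosen measurably from the earlier answers and its random seed. It \emph{succeeds} once it has queried an $\eps$-solution. Our lower bounds allow the oracle to return the germ of $f$ at each query, so they hold for every local oracle. Our algorithms use only the derivatives of orders $0,\dots,\lceil\kappa\rceil$, and one subgradient when $\kappa=0$.

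\paragraph{Notion of Complexity.}
Let $\Compl^\kappa(\E,K,\eps)$ be the least $M$ such that some randomized $K$-parallel algorithm succeeds within $M$ rounds, with probability at least $1/2$, on every $f\in\F^\kappa$. Throughout, $\gamma\in(0,1/4]$ and
\[
\Lambda=\ln(8M^2K/\gamma).
\]
An accuracy $\eps$ is \emph{$(M,K,\gamma)$-hard} for $\F^\kappa$ if there is a distribution on $\F^\kappa$ under which every deterministic $K$-parallel algorithm succeeds within $M$ rounds with probability at most $\gamma$. By averaging over the seed, the same then holds for randomized algorithms, so $\Compl^\kappa(\E,K,\eps)>M$.

\paragraph{Trees.}
A \emph{$\delta$-tree of height $n$} is a family of points $x_\omega\in\B$, indexed by sign strings of length at most $n$, such that
\[
x_\omega=\tfrac12(x_{\omega+}+x_{\omega-}),\qquad \|x_{\omega+}-x_{\omega-}\|\ge2\delta\qquad(|\omega|<n).
\]
Let $h(\delta)$ be the supremum of the heights of $\delta$-trees. Note that $h(\delta)=0$ for $\delta>1$. Our proofs use the definition
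\begin{equation}\label{eq:q}
q(\E)=\inf\Big\{p\ge2:\ \sup_{\delta>0}\delta^ph(\delta)<\infty\Big\},\qquad\inf\emptyset=\infty.
\end{equation}
Remark~\ref{rem:pisier} shows that this agrees with the description by renorming.

\subsection{Organization of the Paper}

Section~\ref{sec:general} states a lower bound for dependent slopes. Section~\ref{sec:apps} constructs the slopes and derives the main theorems, and Section~\ref{sec:conclusion} discusses what remains open. Appendix~\ref{app:background} states the geometric results that we cite. Appendices~\ref{app:general} and~\ref{app:apps} contain the remaining proofs.

\section{General Complexity Bound}\label{sec:general}

The following theorem modifies the general bound of~\cite{DG} in two ways: the slopes may be dependent, and the space need not admit a smoothing.

\begin{theorem}\label{thm:general}
For each $\kappa\ge0$ there is $c_\kappa\in(0,1/2]$, with $c_0=1/2$, for which the following holds. Let $\G_0\subseteq\dots\subseteq\G_M$ be a filtration on a finite probability space, let $z^i\in\E^*$ be $\G_i$-measurable, and let $\theta>0$. Suppose that:
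\begin{enumerate}
\itemsep0em
\item[(a)] With probability at least $1/4$, we have $\max_i\|z^i\|_*\le1$ and $\max_i\ip{z^i,x}\le-\theta$ for some $x\in\B$.
\item[(b)] For all $i\le M$ and $x\in\B$, we have $\PP\big[\,|\ip{z^i,x}|\ge\theta/(8M)\ \big|\ \G_{i-1}\big]\le2e^{-\Lambda}$.
\end{enumerate}
Then the following accuracy is $(M,K,\gamma)$-hard for $\F^\kappa$:
\[
\eps_\kappa(M,\theta):=\frac{c_\kappa\,\theta^{1+\kappa}}{(M\ln(2M))^\kappa}.
\]
\end{theorem}

The hard instance uses a smooth maximum that completely ignores low coordinates. Given $\eta>0$, put $r=\lceil\ln M\rceil+\lceil\kappa\rceil+2$. For a vector $y$ with at most $M$ coordinates, let $S(y)$ be the unique number $s$ with
\begin{equation}\label{eq:S}
\sum_i\Big(1+\frac{y_i-s}{\eta}\Big)_+^r=1 .
\end{equation}

\begin{lemma}\label{lem:smax}
We have $\max_iy_i\le S(y)\le\max_iy_i+\eta$, and deleting coordinates with $y_j\le\max_iy_i-\eta$ does not change $S(y)$. Moreover, $S/\mu$ belongs to the class $\F^\kappa$ of $\ell_\infty^M$, where $\mu=C_\kappa(\ln(2M)/\eta)^\kappa$. Here $C_\kappa\ge1$ depends only on $\kappa$, and $C_0=1$.
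\end{lemma}

We take $\eta=\theta/(8M)$ and define
\begin{equation}\label{eq:hard}
F_t(x)=\frac1\mu\,S\Big(\big(\ip{z^i,x}-4\eta(i-1)\big)_{i\le t}\Big),\qquad t=1,\dots,M.
\end{equation}
The instance is $F_M$, conditioned on the event in (a). With high probability it agrees with $F_t$ near all queries of round $t$, and these queries are far from optimal. Lemma~\ref{lem:smax} and Theorem~\ref{thm:general} are proved in Appendix~\ref{app:general}.

\section{Parallel Convex Optimization over Arbitrary Norm Balls}\label{sec:apps}

\subsection{Lower Bounds from Extremal Martingales}

\begin{definition}
Let $\cH_0\subseteq\dots\subseteq\cH_n$ be a filtration on a finite probability space, where $\cH_0$ may be nontrivial. A sequence $\xi_1,\dots,\xi_n$ is \emph{admissible} if $\xi_j=w_j-\EE[w_j\,|\,\cH_{j-1}]$ for $\cH_j$-measurable vectors $w_j$ in the unit ball of $\E^*$. Let $\rho(n)$ be the supremum of $\EE\|\sum_j\xi_j\|_*$ over all such filtrations and sequences.
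\end{definition}

Clearly $\rho(n)\le2n$. A subsequence with fixed indices $j_1<\dots<j_m$ is again admissible, for the filtration $\cH_{j_1-1},\dots,\cH_{j_m-1},\cH_n$.

Trees give lower bounds on $\rho$. Given a $\delta$-tree of height $n$, choose unit functionals $g_\omega$ with $\ip{g_\omega,x_{\omega+}-x_{\omega-}}\ge2\delta$. For a uniformly random $\omega\in\{\pm1\}^n$, the sequence
\begin{equation}\label{eq:treemart}
\xi_j=\omega_j\,g_{\omega_1\dots\omega_{j-1}}\quad\text{is admissible and satisfies}\quad\EE\ip{\xi_j,x_\omega}\ge\delta .
\end{equation}
The inequality holds because each node is the average of the leaves below it. Thus $\rho(n)\ge n\delta$ whenever $n\le h(\delta)$.

\begin{lemma}\label{lem:tail}
Every admissible sequence of length $n\ge1$ satisfies, for all $u>0$,
\[
\PP\Big[\,\Big\|\sum_j\xi_j\Big\|_*\ge\rho(n)+u\Big]\le e^{-u^2/(2n)}.
\]
\end{lemma}

\begin{proof}
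Suppose that the event has probability $\pi>0$, and let $Q$ be the law conditioned on it. Under $Q$, the sequence $\xi_j'=w_j-\EE_Q[w_j\,|\,\cH_{j-1}]$ is admissible. Let $P_j$ and $Q_j$ be the conditional laws, under $\PP$ and $Q$, of the atom of $\cH_j$ given $\cH_{j-1}$. Since $\|w_j\|_*\le1$, Pinsker's inequality gives
\[
\|\xi_j-\xi_j'\|_*\le\|Q_j-P_j\|_1\le\sqrt{2\,\mathrm{KL}(Q_j\|P_j)} .
\]
By the chain rule, $\sum_j\EE_Q\mathrm{KL}(Q_j\|P_j)\le\mathrm{KL}(Q\|\PP)=\ln(1/\pi)$. The Cauchy--Schwarz inequality now yields
\[
\rho(n)+u\le\EE_Q\Big\|\sum_j\xi_j\Big\|_*\le\rho(n)+\sqrt{2n\ln(1/\pi)} .\qedhere
\]
\end{proof}

The next theorem is our central estimate. It holds in any dimension.

\begin{theorem}\label{thm:mart}
Let $2\le p<\infty$ and $W=1000M^3\Lambda$. Suppose that
\begin{equation}\label{eq:hyp}
N\Big(\frac{\rho(N)}{2N}\Big)^p\ge W\quad\text{for some }N\ge1.
\end{equation}
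This holds, in particular, if $h(2\delta)\ge W\delta^{-p}$ for some $\delta>0$. Then, for every $\kappa\ge0$, the accuracy $\eps_\kappa(M,\frac13M^{-1/p})$ is $(M,K,\gamma)$-hard for $\F^\kappa$.
\end{theorem}

\begin{proof}
The condition on $h$ implies~\eqref{eq:hyp} by~\eqref{eq:treemart}. We construct slopes that satisfy Theorem~\ref{thm:general}.

\emph{Choice of the scale.} Let $\alpha=1-1/p\in[1/2,1)$. Choose $n\in\{1,\dots,N\}$ that maximizes $\rho(n)/n^\alpha$, or equivalently $n(\rho(n)/2n)^p$. Put $R=\rho(n)$. Since $R/(2n)\le1$ and $p\ge2$, we obtain
\begin{equation}\label{eq:record}
n\ge W,\qquad R^2\ge4Wn,\qquad \rho(m)\le(m/n)^\alpha R\quad(0\le m\le n).
\end{equation}
Let $u=\sqrt{2n\Lambda}$. Then $2\sqrt n\le u\le R/(44M)$.

Take an admissible sequence of length $n$ whose sum $Z$ satisfies $\EE\|Z\|_*\ge R-\sqrt n/2$. As $n\ge1000M$, we can split $\{1,\dots,n\}$ into $M$ consecutive blocks whose lengths $L_i$ lie between $0.99n/M$ and $1.01n/M$. Let $Z^i$ be the sum over block $i$. Let $\G_i$ be the $\sigma$-field at the end of block $i$, with $\G_0=\cH_0$. Set
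\[
z^i=\frac{Z^i}{1.2RM^{-\alpha}},\qquad\theta=\tfrac13M^{-1/p}.
\]

\emph{Condition (a).} Integrating Lemma~\ref{lem:tail} gives $\EE(\|Z\|_*-R)_+\le\sqrt{\pi n/2}$. Hence
\[
\EE(R-\|Z\|_*)_+\le\sqrt{\pi n/2}+\sqrt n/2\le u .
\]
By Markov's inequality, $\|Z\|_*>R-2u$ with probability at least $1/2$. Next, apply Lemma~\ref{lem:tail} to each block and to its complement. Except with probability $2Me^{-\Lambda}\le1/4$, we have for all $i$
\[
\|Z^i\|_*\le\rho(L_i)+u,\qquad\|Z-Z^i\|_*\le\rho(n-L_i)+u .
\]
All these bounds hold together with probability at least $1/4$. Assume that they do. By~\eqref{eq:record}, $\|Z^i\|_*\le1.01RM^{-\alpha}+u\le1.2RM^{-\alpha}$, so $\|z^i\|_*\le1$. Choose $x\in\B$ with $\ip{Z,x}>R-2u$. For every $i$,
\begin{align*}
\ip{Z^i,x}&\ge\ip{Z,x}-\|Z-Z^i\|_*\ \ge\ R\big(1-(1-L_i/n)^\alpha\big)-3u\\
&\ge\frac{\alpha L_i}{n}R-3u\ \ge\ \Big(0.495-\frac3{44}\Big)\frac RM\ \ge\ \frac{0.4R}{M}.
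\end{align*}
Thus $\ip{z^i,-x}\le-\theta$ for all $i$.

\emph{Condition (b).} Fix $x\in\B$. The event in (b) is $|\ip{Z^i,x}|\ge R/(20M^2)$. Given $\cH_{j-1}$, the variable $\ip{\xi_j,x}$ is centered and lies in an interval of length $2$. By the Azuma--Hoeffding inequality, the probability of the event given $\G_{i-1}$ is at most
\[
2\exp\Big(-\frac{R^2}{800M^4L_i}\Big)\le2\exp\Big(-\frac{4W}{808M^3}\Big)\le2e^{-\Lambda}.\qedhere
\]
\end{proof}

\subsection{A Matching Sequential Method}

When the hypothesis of Theorem~\ref{thm:mart} fails, all trees in $\B$ are short. This is enough for a fast sequential method. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\kappa\ge0$ and $\eps\in(0,1)$. Suppose that $h(\delta)\le A\delta^{-p}$ for all $\delta>0$, where $A\ge1$ and $p\ge2$. Then a deterministic sequential algorithm finds an $\eps$-solution of every $f\in\F^\kappa$ with $O_{\kappa,p}(A\eps^{-\sigma(\kappa,p)})$ queries. If $\kappa>0$, then $O_\kappa(\eps^{-1/\kappa})$ queries suffice without any assumption on $h$.
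\end{theorem}

\subsection{Infinite-Dimensional Spaces}

\begin{theorem}\label{thm:infinite}
Let $\E$ be infinite-dimensional, $q=q(\E)$, and $\kappa\ge0$. For all $M,K,\gamma$, the accuracy $\eps_\kappa(M,\frac14M^{-1/q})$ is $(M,K,\gamma)$-hard for $\F^\kappa$. Consequently, for every function $K(\eps)$,
\[
\lim_{\eps\to0}\frac{\ln\Compl^\kappa(\E,K(\eps),\eps)}{\ln(1/\eps)}=\sigma(\kappa,q),
\]
and the limit is the same for deterministic sequential algorithms. In the nonsmooth case, $\Compl^0(\E,K,\eps)\ge(8\eps)^{-q}$ if $q<\infty$, and $\Compl^0(\E,K,1/8)=\infty$ if $q=\infty$.
\end{theorem}

\begin{proof}
Suppose first that $q>2$. Choose $p\in[2,q)$ with $\frac13M^{-1/p}\ge\frac14M^{-1/q}$. By~\eqref{eq:q}, $\sup_\delta\delta^ph(2\delta)=\infty$, so Theorem~\ref{thm:mart} applies.

Suppose now that $q=2$. For any $L$, Dvoretzky's theorem gives a linear map $J:\RR^{ML}\to\E^*$ with $\frac12\|v\|_2\le\|Jv\|_*\le\|v\|_2$. As in~\cite{DG}, let $v^1,\dots,v^M$ have disjoint supports of size $L$, with independent uniform entries $\pm L^{-1/2}$. Put $z^i=Jv^i$ and $\theta=\frac14M^{-1/2}$. Every convex combination of the $z^i$ has norm at least $2\theta$. By the separation theorem in $\RR^M$, the set $\{(\ip{z^i,x})_i:x\in\B\}$ therefore meets $(-\infty,-\theta]^M$, which gives (a). For $x\in\B$, the functional $v\mapsto\ip{Jv,x}$ has Euclidean norm at most $1$. Hoeffding's inequality gives $\PP[|\ip{z^i,x}|\ge s]\le2e^{-Ls^2/2}$, so (b) holds for large $L$.

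The hard accuracy is of order $M^{-1/\sigma(\kappa,q)}/\ln^\kappa(2M)$, and equals $\frac18M^{-1/q}$ when $\kappa=0$. This proves the lower bounds. The upper bounds follow from Theorem~\ref{thm:upper}, with $p\downarrow q$ if $q<\infty$.
\end{proof}

\begin{remark}\label{rem:pisier}
An equivalent norm with modulus of convexity of power type $p$ gives $\sum_j\EE\|x_j-x_{j-1}\|^p=O(1)$ for martingales in $\B$~\cite{Pis75}, and hence $h(\delta)=O(\delta^{-p})$. Conversely, let $p>q(\E)$. By Theorem~\ref{thm:upper}, the accuracy $\frac16M^{-1/p}$ is not $(M,1,1/4)$-hard for $\F^0$ when $M$ is large. So~\eqref{eq:hyp} fails, and $\rho(n)=O(n^{1-1/p})$. By Lemma~\ref{lem:tail}, $n$-step martingales in $\E^*$ with increments of norm at most $1$ then have $L_2$ norm $O(n^{1-1/p})$. Pisier~\cite{Pis75} showed that this bound yields, for each $p'>p$, an equivalent norm on $\E$ with modulus of convexity of power type $p'$. Thus the two descriptions of $q(\E)$ agree.
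\end{remark}

\begin{remark}\label{rem:james}
Dependence among the slopes is necessary. James~\cite{James78} constructed a nonreflexive space of Rademacher type $2$. Let $\E$ be its dual. Then $\E^*$ has type $2$, so independent centered slopes satisfy $\EE\|\sum_iz^i\|_*=O(\sqrt M)$. This forces $\theta=O(M^{-1/2})$ in (a). But $\E$ is not reflexive, so $q(\E)=\infty$.
\end{remark}

For many spaces, the nonsmooth complexity is determined up to a constant rescaling of $\eps$. The next statement, proved in Appendix~\ref{app:upper}, covers $\ell_r(Y)$ and $L_r([0,1];Y)$ for every Banach space $Y$.

\begin{proposition}\label{prop:sums}
Let $1<r\le\infty$, and suppose that $\E$ is isometric to $\ell_r^L(\E)$ for every $L$. Then, for all $K$ and $\eps$,
\[
h(4\eps)\le\Compl^0(\E,K,\eps)\le h(\eps/2)+1 .
\]
\end{proposition}

\subsection{Finite-Dimensional Spaces}

In dimension $d$, Dvoretzky's theorem may supply only $O(\ln d)$ Euclidean dimensions, which is too few against $\mathrm{poly}(d)$ processors. The following theorem needs only polynomial dimension. It is proved in Appendix~\ref{app:finite}.

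\begin{theorem}\label{thm:finite}
There are absolute constants $c,C>0$ with the following property. If $\E$ has finite dimension $d\ge CM^2\Lambda$, then the accuracy $c/\sqrt M$ is $(M,K,\gamma)$-hard for $\F^0$. In particular,
\[
\Compl^0(\E,K,\eps)=\Omega\bigg(\min\bigg\{\frac1{\eps^2},\ \sqrt{\frac d{\ln(2dK)}}\bigg\}\bigg).
\]
The same holds for minimization over any convex body $\X\subset\RR^d$, with the norm whose unit ball is $\frac12(\X-\X)$. Queries may lie anywhere in the space.
\end{theorem}

\subsection{Removing Parallelism and Randomness}

\begin{theorem}\label{thm:removal}
Let $0<a<b$ and $\kappa\ge0$. If $\kappa>0$, assume that $b\ge2/(1+3\kappa)$. There is $C'=C'(a,b,\kappa)$ such that the following holds in every Banach space, for all $A\ge2$ and $K\ge1$. If
\[
\Compl^\kappa(\E,K,\eps)\le A\eps^{-a}\quad\text{for all }\eps\in(0,1),
\]
then for all $\eps\in(0,1)$ a deterministic sequential algorithm finds an $\eps$-solution of every $f\in\F^\kappa$ with at most $A^{C'}\ln(2K)\,\eps^{-b}$ queries.
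\end{theorem}

\begin{proof}
Constants in this proof depend only on $a,b,\kappa$. If $b\kappa\ge1$, use the last part of Theorem~\ref{thm:upper}. Otherwise $b=\sigma(\kappa,p)$ for $p=b(1+\kappa)/(1-b\kappa)$, and $p\ge2$ exactly when $b\ge2/(1+3\kappa)$. With $c$ from Theorem~\ref{thm:finite}, let
\[
\bar\eps_M=\eps_\kappa\big(M,\min\{\tfrac14,c\}M^{-1/p}\big)=\Theta\big(M^{-1/b}/\ln^\kappa(2M)\big).
\]
Since $a<b$, there is an integer $2\le M\le A^{O(1)}$ with $A\bar\eps_M^{-a}\le M$. By hypothesis, $\bar\eps_M$ is not $(M,K,1/4)$-hard. Note that $M^3\Lambda\le A^{O(1)}\ln(2K)$.

If $p\ge2$, Theorem~\ref{thm:mart} shows that $h(2\delta)<1000M^3\Lambda\,\delta^{-p}$ for all $\delta>0$. Theorem~\ref{thm:upper} then gives the algorithm.

If $p<2$, then $\kappa=0$ and $\bar\eps_M\le\min\{1/8,c\}/\sqrt M$. Theorem~\ref{thm:infinite} shows that $\E$ has finite dimension $d$, and Theorem~\ref{thm:finite} shows that $d<CM^2\Lambda$. The center-of-gravity method~\cite{NY} uses $O(d\ln(2/\eps))=O(d\eps^{-b})$ queries.
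\end{proof}

The hypothesis is used at a single accuracy $\bar\eps_M\ge A^{-O(1)}$. The conclusion is therefore unchanged if the parallel algorithm is given $(2K)^{1/\eps}$ processors.

\section{Conclusion}\label{sec:conclusion}

The phenomenon that Diakonikolas and Guzm\'an established for $\ell_p$ and Schatten spaces holds for every norm: parallel queries and randomness do not change the dimension-free exponent of convex optimization. For nonsmooth problems this remains true with polynomially many processors and polylogarithmic dependence on the dimension.

Our upper bound counts only oracle calls, and we make no claim about its computational cost. Two questions about oracle complexity remain. First, for $\kappa>0$, Theorem~\ref{thm:removal} does not cover exponents below the Euclidean value $2/(1+3\kappa)$. Such exponents are impossible in infinite dimension, but our finite-dimensional construction is nonsmooth. Second, we use the same norm for the feasible set and for the regularity of the objective. This is what allows us to normalize the block sums, so mismatched norms would need a different argument.

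\appendix

\section{Additional Background}\label{app:background}

We use the following classical results; see~\cite{MS,Pis89}.

\begin{theorem}[Dvoretzky]
If $Y$ is an infinite-dimensional Banach space, then for every $m$ there is a linear map $J:\RR^m\to Y$ with $\frac12\|v\|_2\le\|Jv\|\le\|v\|_2$.
\end{theorem}

\begin{theorem}[Milman~\cite{Mil}]\label{thm:QS}
There is an absolute constant $D_0$ such that every $d$-dimensional normed space has a quotient containing a subspace $Y$ of dimension at least $d/2$, with a Euclidean norm $|\cdot|$ that satisfies $\|y\|\le|y|\le D_0\|y\|$ on $Y$. Here $\|\cdot\|$ is the quotient norm.
\end{theorem}

\begin{theorem}[L\'evy]
If $g$ is $L$-Lipschitz on the unit sphere of $\RR^m$, $\bar g$ is a median of $g$, and $v$ is uniform on the sphere, then $\PP[|g(v)-\bar g|\ge sL]\le2e^{-(m-2)s^2/2}$.
\end{theorem}

The last result is needed only for nonsymmetric bodies.

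\begin{theorem}[Volume Ratio]\label{thm:vr}
Let $G\subset\RR^m$ be a symmetric convex body that contains the Euclidean unit ball $B$, with $\vol(G)\le V^m\vol(B)$. Then $G\cap Y'\subseteq(4\pi V)^2B$ for some subspace $Y'$ of dimension $\lfloor m/2\rfloor$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{The Local Maximum}

\begin{proof}[Proof of Lemma~\ref{lem:smax}]
The left side of~\eqref{eq:S} is strictly decreasing in $s$ while it is positive. It is at least $1$ at $s=\max_iy_i$, and it vanishes at $s=\max_iy_i+\eta$. This proves that $S$ is well defined and gives the first two claims.

Let $G(u)=\sum_i(1+u_i/\eta)_+^r$. The epigraph of $S$ is $\{(y,s):G(y-s\mathbf 1)\le1\}$, so $S$ is convex. It is monotone and satisfies $S(y+t\mathbf 1)=S(y)+t$, so it is $1$-Lipschitz in $\ell_\infty$. This settles the case $\kappa=0$.

Let $k=\lceil\kappa\rceil\ge1$ and $\lambda=r/\eta$. If $G(u)=1$, the numbers $b_i=(1+u_i/\eta)_+$ lie in $[0,1]$. By H\"older's inequality, for $1\le j\le k+1$,
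\[
\|D^jG(u)\|\le\lambda^j\sum_ib_i^{r-j}\le\lambda^jM^{j/r}\le(e\lambda)^j,
\qquad DG(u)[\mathbf 1]=\lambda\sum_ib_i^{r-1}\ge\lambda .
\]
By the implicit function theorem, $S$ is $C^{k+1}$. Put $u(y)=y-S(y)\mathbf 1$. Then $\|Du\|\le2$, and $D^ju=-D^jS\cdot\mathbf 1$ for $j\ge2$. Differentiating $G(u(y))=1$ a total of $j\ge2$ times gives
\[
DG[\mathbf 1]\cdot D^jS=\sum_{\Pi}D^{|\Pi|}G\big[(D^{|I|}u)_{I\in\Pi}\big],
\]
where $\Pi$ ranges over the partitions of $\{1,\dots,j\}$ into at least two parts. If $\|D^iu\|=O_i(\lambda^{i-1})$ for all $i<j$, then each term on the right is $O_j(\lambda^j)$. By induction, $\|D^jS\|=O_j(\lambda^{j-1})$ for $j\le k+1$. Therefore
\[
\|D^kS(y)-D^kS(y')\|\le O_k(\lambda^{k-1})\min\{1,\lambda\|y-y'\|_\infty\}\le O_k(\lambda^\kappa)\,\|y-y'\|_\infty^{\kappa+1-k}.
\]
Since $r=O_\kappa(\ln(2M))$, the lemma follows.
\end{proof}

\subsection{Bounding the Optimality Gap}

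Let $\mathcal A$ be the event in (a). On $\mathcal A$, the map $x\mapsto(\ip{z^i,x})_i$ has norm at most $1$ from $\E$ to $\ell_\infty^M$. By Lemma~\ref{lem:smax}, on this event $F_M\in\F^\kappa$ and $\mu F_M^*\le-\theta+\eta$.

Fix a deterministic algorithm, extended arbitrarily to histories that no function in the class produces. Consider the \emph{simulated run}, in which round $t$ is answered using $F_t$. Its queries in round $t$ are $\G_{t-1}$-measurable. Call the run \emph{good} if
\[
|\ip{z^i,x}|<\eta\quad\text{for all }t\le i\le M\text{ and all queries }x\text{ of round }t.
\]
By (b) and the union bound, the run fails to be good with probability at most $2M^2Ke^{-\Lambda}=\gamma/4$. Conditioned on $\mathcal A$, this probability is at most $\gamma$.

Suppose that the run is good, and let $x$ be a query of round $t$. Write $y_i=\ip{z^i,x}-4\eta(i-1)$. For $i>t$ we have $y_i<y_t-2\eta$, and this persists in a neighborhood of $x$. By Lemma~\ref{lem:smax}, $F_M=F_t$ in that neighborhood. By induction on $t$, the simulated run coincides with the actual run on $F_M$. Finally, $\mu F_M(x)\ge y_t>-\eta-4\eta(M-1)$. Hence, on $\mathcal A$, every query satisfies
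\[
F_M(x)-F_M^*>\frac{\theta-4\eta M}{\mu}=\frac\theta{2\mu}=\eps_\kappa(M,\theta),
\]
where $c_\kappa=1/(2\cdot8^\kappa C_\kappa)$. \qed

\section{Omitted Proofs from Section~\ref{sec:apps}}\label{app:apps}

\subsection{Sequential Methods and Trees}\label{app:upper}

Fix $\delta$ with $h(\delta)<\infty$. The \emph{rank} of $v\in\B$ is the largest height of a $\delta$-tree with root $v$. It is an integer between $0$ and $h(\delta)$.

\begin{lemma}\label{lem:rank}
Let $\mathcal C\subseteq\B$ be convex, and let $z$ have the largest rank in $\mathcal C$. Then every $v\in\mathcal C$ with $\|v-z\|\ge2\delta$ has smaller rank than $z$.
\end{lemma}

\begin{proof}
If the ranks were equal, joining the two trees would give $(v+z)/2\in\mathcal C$ a larger rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T_y$ be the Taylor polynomial of $f$ at $y$ of degree $\lceil\kappa\rceil$. For $\kappa=0$, this is the constant $f(y)$, and $\nabla f$ denotes the subgradient returned by the oracle. With the convention $0^0=1$, Taylor's formula gives
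\begin{equation}\label{eq:taylor}
\|\nabla f(x)-\nabla T_y(x)\|_*\le\|x-y\|^\kappa,\qquad|f(x)-T_y(x)|\le\|x-y\|^{\kappa+1}.
\end{equation}
We first query the origin, and then a point that minimizes $T_0$ over $\B$ to within $1$. By~\eqref{eq:taylor}, this point is a $3$-solution.

\emph{One phase.} We show how to turn a queried $2\eps$-solution $x$ into an $\eps$-solution. Choose $\delta>0$ and $\beta\in(0,1]$ with $h(\delta)<\infty$ and
\begin{equation}\label{eq:param}
4\delta(2\beta\delta)^\kappa\le\eps/4 .
\end{equation}
Start with $\mathcal C=\B$, and repeat the following while $\mathcal C\ne\emptyset$.
\begin{enumerate}
\itemsep0em
\item Take $z\in\mathcal C$ of the largest rank, and query $y=(1-\beta)x+\beta z$. Let $\mathcal D=\{v\in\B:\|v-z\|\le2\delta\}$.
\item Find $\tilde z\in\mathcal D$ such that $\tilde x=(1-\beta)x+\beta\tilde z$ satisfies $\ip{\nabla T_y(\tilde x),v-\tilde z}\ge-\eps/4$ for all $v\in\mathcal D$. Query $\tilde x$, and let $l(v)=f(\tilde x)+\ip{\nabla f(\tilde x),v-\tilde x}$.
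\item If $f(\tilde x)\le f(x)-\beta\eps/2$, replace $x$ by $\tilde x$. Otherwise, replace $\mathcal C$ by $\{v\in\mathcal C:l(v)\le f(x)-\eps\}$.
\end{enumerate}
The point $\tilde z$ exists and is found without queries. Indeed, $v\mapsto T_y((1-\beta)x+\beta v)$ is bounded and has a Lipschitz gradient on the bounded convex set $\mathcal D$. From a point that violates the condition in Step~2, a short step decreases this function by a fixed amount. So any sufficiently accurate minimizer satisfies the condition.

The point $x$ is replaced at most $4/\beta$ times. Consider an iteration that cuts $\mathcal C$ instead. Since $l$ is affine and $l\le f$,
\[
f(x)-\beta\eps/2<f(\tilde x)=(1-\beta)l(x)+\beta l(\tilde z)\le(1-\beta)f(x)+\beta l(\tilde z).
\]
Thus $l(\tilde z)>f(x)-\eps/2$. We have $\|\tilde x-y\|\le2\beta\delta$, and $\|v-\tilde z\|\le4\delta$ for $v\in\mathcal D$. By~\eqref{eq:taylor} and~\eqref{eq:param},
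\[
l(v)\ge l(\tilde z)-\eps/4-4\delta(2\beta\delta)^\kappa>f(x)-\eps\qquad(v\in\mathcal D).
\]
So the cut removes all of $\mathcal D$. By Lemma~\ref{lem:rank}, there are at most $h(\delta)+1$ cuts.

When $\mathcal C$ is empty, every $v\in\B$ has been removed by some cut, at which time $f(v)\ge l(v)>f(x)-\eps$. As $f(x)$ never increases, the final $x$ is an $\eps$-solution. The phase uses at most $2(h(\delta)+1+4/\beta)$ queries.

\emph{Parameters.} We run phases for the accuracies $2^j\eps<3$, in decreasing order of $j\ge0$. Suppose that $h(\delta)\le A\delta^{-p}$. In a phase with accuracy $\eps'$, take $\beta=\delta^p$ and $\delta^{1+\kappa(1+p)}=2^{-4-\kappa}\eps'$. Then~\eqref{eq:param} holds, and the phase uses at most $12A(2^{4+\kappa}/\eps')^{\sigma(\kappa,p)}$ queries. For the last claim, take $\delta=2$, so that $h(\delta)=0$, and $\beta=\frac14(\eps'/32)^{1/\kappa}$. In both cases the costs of the phases are bounded by a geometric series, which gives the stated totals.
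\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sums}]
For the upper bound, let $\delta=\eps/2$ and assume $h(\delta)<\infty$. Starting from $\mathcal C=\B$, query a point $z\in\mathcal C$ of the largest rank, and keep only those $v\in\mathcal C$ with $\ip{\nabla f(z),v-z}\le-\eps$. These points are at distance at least $2\delta$ from $z$. By Lemma~\ref{lem:rank}, $\mathcal C$ is empty after at most $h(\delta)+1$ queries. Every $v\in\B$ then satisfies $f(v)>f(z)-\eps$ for some query $z$, so the best query is an $\eps$-solution.

For the lower bound, take a $\delta$-tree of height $M\ge1$ with $\delta=4\eps$. Let $(\xi^{(l)},x^{(l)})$, for $l\le L$, be independent copies of the sequence and the leaf in~\eqref{eq:treemart}. With $1/r+1/r^*=1$, define
\[
z^i=L^{-1/r^*}(\xi_i^{(l)})_{l\le L},\qquad x^*=-L^{-1/r}(x^{(l)})_{l\le L}.
\]
These lie in the unit balls of $\ell_r^L(\E)^*$ and $\ell_r^L(\E)$, respectively. Each $\ip{z^i,x^*}$ is an average of $L$ independent variables in $[-1,1]$ with mean at most $-\delta$. So (a) holds with $\theta=\delta/2$ for large $L$. Let $\G_i$ be generated by the first $i$ signs of all copies. Given $\G_{i-1}$, for a fixed $x$ in the unit ball, $\ip{z^i,x}$ is a Rademacher sum with variance at most
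\[
L^{-2/r^*}\sum_l\|x_l\|^2\le L^{-\min\{1,\,2/r^*\}}.
\]
So (b) also holds for large $L$. By Theorem~\ref{thm:general}, the accuracy $\theta/2=\eps$ is $(M,K,\gamma)$-hard.
\end{proof}

\subsection{Finite-Dimensional Spaces}\label{app:finite}

\begin{proposition}\label{prop:wall}
Let $\E$ be finite-dimensional, and let $Y\subseteq\E$ be a subspace of dimension $m$ with a Euclidean norm satisfying $\|y\|\le|y|\le D\|y\|$. Let $\X\subseteq\E$ be a convex set containing $\{y\in Y:|y|\le1\}$. If $m\ge(200DM)^2\Lambda$, then the accuracy $1/(8D\sqrt M)$ is $(M,K,\gamma)$-hard for minimizing functions of $\F^0$ over $\X$, even with queries anywhere in $\E$.
\end{proposition}

\begin{proof}
Write $(\cdot,\cdot)$ for the inner product of $Y$, and set
\[
\theta=\frac1{\sqrt M},\qquad\eta=\frac\theta{4M},\qquad\tau=\frac1{4DM}.
\]

\emph{Extending a linear function.} For a Euclidean unit vector $v\in Y$, let
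\[
\phi_v(x)=\min_{y\in Y}\big\{(v,y)+2D\|x-y\|\big\}\qquad(x\in\E).
\]
The objective is at least $D\|y\|-2D\|x\|$, and it equals $2D\|x\|$ at $y=0$. So the minimum is attained at a point with $|y|\le4D\|x\|$. The function $\phi_v$ is convex and $2D$-Lipschitz, with $\phi_v(0)=0$. For $y\in Y$, it satisfies
\begin{equation}\label{eq:phi}
\begin{gathered}
\phi_v(x+y)=\phi_v(x)+(v,y),\qquad\phi_v(x)+\phi_{-v}(x)\ge0,\\
|\phi_v(x)-\phi_{v'}(x)|\le4D\|x\|\,|v-v'|.
\end{gathered}
\end{equation}
For the second relation, note that the sum is at least $(v,y-y')+2D\|y-y'\|\ge0$, where $y$ and $y'$ are the two minimizers.

\emph{The instance.} Let $v_1,\dots,v_M$ be a uniformly random orthonormal system in $Y$. For $w\in\E^*$, let $\bar w\in Y$ represent the restriction of $w$ to $Y$, so that $|\bar w|\le\|w\|_*$. For $0\le t\le M$, define the wall
\[
U_t(x)=\max\big\{\ip{w,x}-\theta|\bar w|^2:\ \|w\|_*\le1,\ \ |(\bar w,v_i)|\le\tau\text{ for }i\le t\big\}.
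\]
It is convex and $1$-Lipschitz. By strict concavity in $\bar w$, all maximizers have the same restriction, which we denote by $\bar w_t(x)$. By compactness and uniqueness, $\bar w_t(x)$ is continuous in $x$. Let
\begin{align*}
F&=\max\Big\{\max_{i\le M}(\phi_{v_i}-i\eta),\ 4DU_M-2\theta\Big\},\\
\widetilde F_t&=\max\Big\{\max_{i\le t}(\phi_{v_i}-i\eta),\ 4DU_{t-1}-2\theta\Big\}.
\end{align*}
The instance is $F/(4D)\in\F^0$. The point $x^*=-\theta\sum_iv_i$ lies in $\X$. It satisfies $\phi_{v_i}(x^*)=-\theta$ and $U_M(x^*)\le\theta M\tau=\theta/(4D)$. Hence $F(x^*)\le-\theta$.

\emph{One query.} Fix $t\le M$, the vectors $v_1,\dots,v_{t-1}$, and a point $x\in\E$. We claim that, except with conditional probability $4Me^{-\Lambda}$,
\begin{equation}\label{eq:claim}
F=\widetilde F_t\text{ near }x\qquad\text{and}\qquad F(x)>-\theta/2 .
\end{equation}
Let $V$ be the span of $v_1,\dots,v_{t-1}$. Each $v_i$ with $i\ge t$ is conditionally uniform on the unit sphere of $Y\cap V^\perp$, a space of dimension at least $m/2+2$. For $s=1/(96DM)$, the bound in L\'evy's inequality on this sphere is at most $2e^{-ms^2/4}\le2e^{-\Lambda}$.

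Since $\tau\ge s$, we have $|(\bar w_{t-1}(x),v_i)|<\tau$ for all $i\ge t$, except with probability $2Me^{-\Lambda}$. By continuity, the maximizers for $U_{t-1}$ at all nearby points then satisfy all $M$ constraints. Thus $U_M=U_{t-1}$ near $x$. Assume that this holds.

Let $x'$ be a point of least norm in $x+V$. By~\eqref{eq:phi}, $\phi_{v_i}(x)=\phi_{v_i}(x')$ for $i\ge t$. There are two cases.

Suppose that $\|x'\|>3\theta$. By the Hahn--Banach theorem, some unit functional vanishes on $V$ and takes the value $\|x'\|$ at $x$. So $U_{t-1}(x)\ge\|x'\|-\theta$, and
\[
4DU_{t-1}(x)-2\theta>2D\|x'\|\ge\max\{0,\phi_{v_i}(x)\}\qquad(i\ge t).
\]
The wall is positive and strictly dominates all pieces with $i>t$, so~\eqref{eq:claim} holds.

Suppose that $\|x'\|\le3\theta$. By~\eqref{eq:phi}, the function $v\mapsto\phi_v(x')$ is $12D\theta$-Lipschitz and is nonnegative on at least half of the sphere. It therefore has a median $\bar\phi\ge0$. Note that $12D\theta s=\eta/2$. Except with probability $2Me^{-\Lambda}$, we have $|\phi_{v_i}(x)-\bar\phi|<\eta/2$ for all $i\ge t$. Then piece $t$ strictly dominates all later pieces at $x$, and $F(x)>-\eta/2-M\eta>-\theta/2$. Again~\eqref{eq:claim} holds.

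\emph{All queries.} Consider the simulated run that answers round $t$ using $\widetilde F_t/(4D)$. Its queries in round $t$ depend only on $v_1,\dots,v_{t-1}$. Hence~\eqref{eq:claim} holds at all queries, except with probability $4M^2Ke^{-\Lambda}\le\gamma$. In that case the simulated run is the actual run, and every query has optimality gap greater than $\theta/(8D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Apply Proposition~\ref{prop:wall} to the unit ball of the quotient from Theorem~\ref{thm:QS}, and compose the instance $f$ with the quotient map $P$. The function $f\circ P$ is $1$-Lipschitz, and its germ at $x$ is determined by the germ of $f$ at $Px$. Also, $P\B$ is the unit ball of the quotient. So hardness transfers to $\E$. The explicit bound follows by taking $\gamma=1/4$, since $\Lambda=O(\ln(2dK))$ for $M\le\sqrt d$.

Now let $\X$ be any convex body. We have $\int_{2\X}\vol(\X\cap(u-\X))\,du=\vol(\X)^2$. So, after a translation, $G_0=\X\cap(-\X)$ has volume at least $2^{-d}\vol(\X)$. The body $G_1=\frac12(\X-\X)$ contains $G_0$ and has volume at most $2^d\vol(\X)$, by the Rogers--Shephard inequality~\cite{RoSh}. A maximal packing therefore covers $G_1$ by at most $3^d\vol(G_1)/\vol(G_0)\le12^d$ translates of $G_0$.

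Apply Theorem~\ref{thm:QS} to the norm with unit ball $G_0$. This gives a quotient map $P$ and a subspace $Y$ of dimension $m\ge d/2$, whose Euclidean unit ball $B$ satisfies $B\subseteq PG_0\cap Y\subseteq D_0B$. The intersection of $Y$ with any translate of $PG_0$ lies in a translate of $2D_0B$. Hence
\[
\vol(PG_1\cap Y)\le12^d(2D_0)^m\vol(B)\le(288D_0)^m\vol(B).
\]
By Theorem~\ref{thm:vr}, there is a subspace $Y'\subseteq Y$ of dimension $\lfloor m/2\rfloor$ with $PG_1\cap Y'\subseteq DB$, for an absolute constant $D$. Moreover, $B\subseteq P\X\cap PG_1$. Proposition~\ref{prop:wall} now applies to $Y'$, the set $P\X$, and the norm with unit ball $PG_1$. Composing with $P$ as before completes the proof.
\end{proof}

\end{document}
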